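# A Characterization of ADDTREE Among Monotone Constant-Sum Quartet Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADDTREE and NJ both choose a pair of taxa by summing, over quartets, a fixed function of the differences between the three sums in the four point condition. With ties shared, ADDTREE has the optimal edge $l_\infty$ radius $\frac12$, while NJ has $\frac14$. We ask which other functions are optimal. Both methods are monotone, and both distribute the same total score in every quartet. We show that ADDTREE with shared ties is the only optimal rule with these two properties. Every other such rule has edge radius $0$ if it grows sublinearly, and at most $\frac13$ if it grows at most linearly. A variant of NJ attains $\frac13$. Monotonicity alone forces an optimal rule to be bounded and to jump at ties. It cannot be omitted, since a nonmonotone variant of NJ attains $\frac12$.

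**Key Words.** Phylogenetic reconstruction, Neighbor-joining, ADDTREE, Edge radius, Quartets.

## 1. Introduction

A neighbor-joining method builds a tree from estimated distances by repeatedly merging the pair of taxa with the best score. In the ADDTREE method of Sattath and Tversky [ST], a pair earns a point from each quartet that favors it. In the NJ method of Saitou and Nei [SN], a quartet contributes according to how strongly it favors the pair. This description of NJ is due to Gascuel [G], and such scores go back to Fitch [F].

Suppose that every distance is in error by at most $\varepsilon$. Atteson [A] showed that ADDTREE, with ties suitably scored, finds every edge longer than $2\varepsilon$, and that no method does better. He also showed that NJ can miss edges of length close to $4\varepsilon$. Mihaescu, Levy and Pachter [MLP] proved his conjecture that NJ finds all longer edges. Thus the method which discards the strength of the evidence has the better guarantee. Must one discard it, or is some other way of scoring quartets as good as counting them?

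The closest earlier result is Bryant's theorem [B] that every linear, permutation equivariant, consistent selection criterion gives the same trees as NJ. It does not cover nonlinear criteria such as that of ADDTREE. Good guarantees are also known for methods of other kinds. The rooted methods of Gronau and Moran [GM] find all edges longer than $2\varepsilon$, and Bordewich and Mihaescu [BM] showed that two minimum evolution heuristics find those longer than $3\varepsilon$. We know of no earlier study of this threshold over all quartet scores.

We show that, under two conditions which both classical methods satisfy, counting is the only optimal choice, and we bound how close the other choices come. Section 2 gives definitions and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, respectively.

## 2. Some Notation

True trees are binary with positive edge lengths $l(e)$, and $D^\tau$ is the matrix of distances between the leaves of a weighted tree $\tau$. Two leaves are *neighbors* if they are adjacent to the same vertex. A *distance matrix* is symmetric and nonnegative with zero diagonal. We write $x_+=\max(x,0)$.

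Four distinct taxa have three *pairings*. Under a distance matrix $d$, the *sum* of the pairing $ij|kl$ is $d_{ij}+d_{kl}$. A pairing *wins* if its sum is strictly the smallest of the three. Define the *bracket*
$$[ij|kl]=d_{ik}+d_{jl}-d_{ij}-d_{kl}.$$
Then $[ij|kl]$ and $[ij|lk]$ are the amounts by which the other two sums exceed that of $ij|kl$. If $d=D^\tau$ and $\tau$ induces the quartet $ij|kl$, both equal twice the length of the internal path of that quartet. This is the four point condition.

**DEFINITION 1.** A *rule* is a function $\varphi:\mathbb R^2\to\mathbb R$ with $\varphi(x,y)=\varphi(y,x)$ and $\varphi(0,0)=0$. Put $\varphi(ij|kl)=\varphi([ij|kl],[ij|lk])$. The *score* of a pair is
$$X_{ij}=\sum_{\{k,l\}}\varphi(ij|kl),$$
summed over the pairs disjoint from $\{i,j\}$. While at least four taxa remain, the associated method chooses a pair $i,j$ of maximal score and replaces it by a taxon $u$ with
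$$d_{uk}=\lambda_ud_{ik}+(1-\lambda_u)d_{jk},\qquad 0\le\lambda_u\le1.$$
It outputs the tree defined by these merges.

Dependence on the brackets alone means that the lengths of pendant edges do not affect the scores. Adding a constant to $\varphi$ does not change the method, so $\varphi(0,0)=0$ is only a normalization. Multiplying $\varphi$ by a positive constant does not change the method either.

**DEFINITION 2** [A]. The *edge radius* $r(\varphi)$ is the supremum of the $\alpha\ge0$ with the following property. Whenever $e$ is an edge of $\tau$ and $\|\hat D-D^\tau\|_\infty<\alpha\,l(e)$, the output on $\hat D$ contains the split of $e$, whichever pairs of maximal score are chosen.

No method has edge radius above $\frac12$ [A, Lemma 5]. All our results hold for every way of choosing the weights $\lambda_u$, except the lower bound in Theorem 5.

**DEFINITION 3.** A rule is *monotone* if it is nondecreasing in each argument. It is *constant-sum* if the values of the three pairings of a quartet always have the same total, which is then $0$. The *stake* of a constant-sum rule is
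$$\gamma(x)=\tfrac12\varphi(x,x)=-\varphi(-x,0),\qquad x>0.$$

The stake is what each false pairing loses in an error-free quartet whose internal path has length $x/2$.

NJ is the rule $\nu(x,y)=x+y$ [G]. It is monotone and constant-sum, with stake $x$. ADDTREE belongs to the following family.

**DEFINITION 4.** Let $\gamma$ be positive and nondecreasing on $(0,\infty)$, and put $\gamma(x)=0$ for $x\le0$. In the *payment rule* $\pi^\gamma$, a pairing whose sum exceeds the smallest by $x$ pays $\gamma(x)$, and the pairings of smallest sum share the proceeds. That is, for $x\le y$,
$$\pi^\gamma(x,y)=\begin{cases}\gamma(x)+\gamma(y)&x>0,\\ \gamma(y)/2&x=0,\\ -\gamma(-x)&x<0.\end{cases}$$
We write $\pi_p$ for the payment rule with $\gamma(x)=x^p$ on $(0,\infty)$.

The rule $\pi^\gamma$ is monotone and constant-sum, with stake $\gamma$. The function $(\pi_0+1)/3$ gives one point for a win, $\frac12$ for a two-way tie and $\frac13$ for a three-way tie. Thus $\pi_0$ is *ADDTREE with shared ties*, and $r(\pi_0)=\frac12$ by [A, Theorem 3].

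## 3. Discussion

### 3.1. *Attaining the Optimal Radius*

Monotonicity alone forces an optimal rule to behave like a count, up to constant factors.

**THEOREM 1.** *Let $\varphi$ be monotone with $r(\varphi)=\frac12$. After multiplication by a positive constant,*
$$0\le\varphi(x,y)\le2\ \text{ if }\min(x,y)\ge0,\qquad -54\le\varphi(x,y)\le-1\ \text{ if }\min(x,y)<0.$$

**COROLLARY 1.** *A continuous rule which is either monotone or constant-sum has edge radius less than $\frac12$.*

PROOFS. See Section 4.2. □

Atteson's analysis of ADDTREE required special care at ties. By Theorem 1, every optimal monotone rule is discontinuous there. With both conditions, the optimal rule is unique.

**THEOREM 2.** *Let $\varphi$ be monotone and constant-sum, with stake $\gamma$, and suppose that $\varphi$ is not a positive multiple of $\pi_0$.*

1. *If $\gamma(x)=o(x)$ as $x\to\infty$, then $r(\varphi)=0$.*
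2. *If $\gamma(x)=O(x^p)$ as $x\to\infty$, where $p\ge1$, then $r(\varphi)\le1/(2t_p)$, where $t_p>1$ solves $t^p+(t-1)^p=2$. In particular, $r(\varphi)\le\frac13$ if $\gamma(x)=O(x)$.*
3. *In all cases, $r(\varphi)<\frac12$.*

PROOF. See Section 4.3. □

An obvious compromise between the two classical methods is to limit the influence of each quartet in NJ, using $\psi(x)+\psi(y)$ with $\psi$ odd, nondecreasing, continuous and bounded. By item 1, every such rule has edge radius $0$. The next result identifies exactly which stakes are usable.

**THEOREM 3.** *A nondecreasing function $\gamma$ on $(0,\infty)$ is the stake of some monotone constant-sum rule of positive edge radius if and only if $\gamma>0$ and*
$$\gamma(u)+\gamma(v)\le\gamma(u+v+w)+\gamma(w)\qquad\text{for all }u,v,w>0.\tag{1}$$
*In that case $r(\pi^\gamma)\ge\frac14$.*

PROOF. See Lemma 2 and Section 5.3. □

### 3.2. *Tightness of the Results*

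Define the *swapped rule* $\sigma$, for $x\le y$, by
$$\sigma(x,y)=\begin{cases}x+y&x>0,\\0&x=0,\\x-y&x<0.\end{cases}$$
It is constant-sum but not monotone. The table shows how four rules treat a quartet with sums $s$, $s+x$, $s+y$, where $0<x\le y$.

| Rule | Smallest sum | Middle sum | Largest sum | Edge radius |
|---|---|---|---|---|
| $\pi_0$ (ADDTREE) | $2$ | $-1$ | $-1$ | $1/2$ |
| $\nu$ (NJ) | $x+y$ | $y-2x$ | $x-2y$ | $1/4$ |
| $\pi_1$ | $x+y$ | $-x$ | $-y$ | $1/3$ |
| $\sigma$ | $x+y$ | $-y$ | $-x$ | $1/2$ |

The last three rules agree on error-free data, where $x=y$. They differ only in how the losers divide the cost.

**THEOREM 4.**

1. *For $0\le\theta\le1$, the monotone constant-sum rule $(1-\theta)\pi_1+\theta\nu$ has edge radius exactly $1/(3+\theta)$.*
2. *There is a continuous monotone constant-sum rule with stake $x$ and edge radius $\frac13$.*
3. *The rule $\sigma$ has edge radius $\frac12$.*

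PROOF. See Section 5.2. □

The case $\theta=1$ is the result of [A] and [MLP]. Items 1 and 2 show that the bound $\frac13$ of Theorem 2 is attained. Item 3 shows that Theorems 1 and 2 fail without monotonicity.

The gap between $\frac13$ and $\frac12$ also requires the growth condition and the constant sum.

**THEOREM 5.** *Let $p\ge1$ and suppose that every $\lambda_u$ is $0$ or $1$. Then*
$$\frac{p}{2p+48}\le r(\pi_p)\le\frac{p}{2p+4/5}.$$

PROOF. See Section 5.4. □

With these weights, $r(\pi_p)$ equals $\frac12$ at $p=0$, vanishes for $0<p<1$, equals $\frac13$ at $p=1$, and is $\frac12-\Theta(1/p)$ as $p\to\infty$.

**LEMMA 1.** *Every number in $(0,\frac12)$ is the edge radius of a bounded monotone rule.*

PROOF. See Section 5.3. □

We do not determine the best edge radius for growth of order $p>1$, nor list all the optimal rules that Theorem 1 permits. Our results concern accuracy only. Any rule can be run with $O(n^4)$ evaluations on $n$ taxa, by revisiting only the quartets affected by each merge, whereas NJ takes time $O(n^3)$.

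## 4. Breaking Long Edges

### 4.1. *The Counterexamples*

We use trees of the shape that Atteson used against NJ [A, Lemma 13]. An edge $e$ separates $A=A'\cup\{k\}$ from $B=B'\cup\{l\}$, where $|A'|=|B'|=m$. The leaves $k$ and $l$ are attached to the two ends of $e$. The leaves of $A'$ form a star with equal pendant lengths, whose center is joined to the end of $e$ by a *stem*. The same holds for $B'$.

The stars can be made binary by inserting arbitrarily short edges. So if an input is within $\varepsilon$ of this tree and $r(\varphi)>\varepsilon/l(e)$, the method must find $A|B$. Merging a taxon of $A$ with one of $B$ at the first step would destroy that split. Therefore some pair within $A$ or within $B$ must score more than $\{k,l\}$.

**LEMMA 2.** *If $\varphi$ is constant-sum and $r(\varphi)>0$, then its stake is positive. If $\varphi$ is also monotone, then (1) holds.*

PROOF. On a four-leaf tree with internal edge $x/2$, the true pairs score $2\gamma(x)$ and the others $-\gamma(x)$. Hence $\gamma(x)>0$.

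For (1), give the stems lengths $u/2$ and $v/2$, let $l(e)=w/2$, and use the exact distances. Then
$$X_{kl}=m^2\big(\gamma(u)+\gamma(v)-\gamma(w)\big)+O(m).$$
A quartet with three taxa in $A'$ has three equal sums and contributes $0$. So, for $i,i'\in A'$,
$$X_{ii'}=m^2\gamma(u+v+w)+O(m),\qquad X_{ki}=m^2\big(\gamma(v+w)-\gamma(u)\big)+O(m).$$
Both are at most $m^2\gamma(u+v+w)+O(m)$, and the same bound holds within $B$. Let $m\to\infty$. □

Write $g(x)=\varphi(x,x)$.

**LEMMA 3.** *Let $c,\delta>0$ and $r(\varphi)>\delta/(2(\delta+c))$. Then*
$$g(\delta)+\varphi(-c,\delta)\le\tfrac12g(\delta+c).\tag{2}$$
*If $\varphi$ is constant-sum, then $\varphi(c,c+\delta)>0$. If $\varphi$ is monotone and $G=\sup\varphi<\infty$, then*
$$g(\delta)+\varphi(-c,\delta)\le2G+\tfrac1{18}\varphi(-\delta/2,-\delta/2).\tag{3}$$

PROOF. Let $\varepsilon=\delta/4$ and $l(e)=\ell=(\delta+c)/2$. Give the stems and the pendant edges of $k$ and $l$ length $\varepsilon$. Give the other pendant edges length $2\varepsilon$. Choose the input as follows.

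| Pair | Tree distance | Input |
|---|---|---|
| within $A$ or within $B$ | $4\varepsilon$ | $5\varepsilon$ |
| $k$ and $B'$, or $l$ and $A'$ | $\ell+4\varepsilon$ | $\ell+5\varepsilon$ |
| $A'$ and $B'$ | $\ell+6\varepsilon$ | $\ell+5\varepsilon$ |
| $k$ and $l$ | $\ell+2\varepsilon$ | $\ell+\varepsilon$ |

The error is $\varepsilon$. The brackets of $kl|ij$ are $\delta,\delta$ if $i$ and $j$ lie on the same side, and $-c,\delta$ otherwise. Hence
$$X_{kl}=m^2\big(g(\delta)+\varphi(-c,\delta)\big)+O(m).$$
A pair within one side lies in $O(m)$ quartets containing both $k$ and $l$. Each of its other quartets contributes $g(\delta+c)$ if the remaining two taxa are on the opposite side, and $0$ otherwise. Its score is therefore $\frac12m^2g(\delta+c)+O(m)$, which proves (2).

For $m=1$ there is a single quartet. The true pairing has value $\varphi(c,c+\delta)$ and must beat the other two. For a constant-sum rule this value is therefore positive.

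For (3), divide each of $A'$ and $B'$ into three equal groups. Lower the input from $5\varepsilon$ to $3\varepsilon$ for pairs in different groups on the same side. The error is still $\varepsilon$, and $X_{kl}$ does not decrease, by monotonicity.

Given a pair $i,i'$ within one side, choose a group on that side containing neither. For any two taxa $h,h'$ in that group, both brackets of $ii'|hh'$ are at most $-2\varepsilon=-\delta/2$. This includes the case $i\in\{k,l\}$. There are $\binom{m/3}2$ such quartets. The remaining quartets containing $i,i'$ number at most $2m^2$, and each contributes at most $G\ge0$. Thus
$$X_{ii'}\le m^2\big(2G+\tfrac1{18}\varphi(-\delta/2,-\delta/2)\big)+O(m),$$
which proves (3). □

### 4.2. *Monotone Rules*

PROOF OF THEOREM 1. Since $r(\varphi)=\frac12$, Lemma 3 applies to all $c,\delta>0$. For $0<c'<c$, monotonicity and (2) give
$$g(\delta)+\varphi(-c,\delta)\le g(\delta)+\varphi(-c',\delta)\le\tfrac12g(\delta+c').$$
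Let $c'\to0$. At every continuity point $\delta>0$ of the nondecreasing function $g$, we obtain
$$g(\delta)\le-2\varphi(-c,\delta)\le-2\varphi(-c,0).\tag{4}$$
There are arbitrarily large continuity points, so $G=\sup\varphi=\sup g$ is finite.

Let $-J\le0$ be the supremum of $\varphi(x,y)$ over $\min(x,y)<0$. By monotonicity, $\varphi(-c,\delta)\to-J$ as $c\to0$ and $\delta\to\infty$. Taking this limit in (4) gives $G\le2J$. Taking it in (3) gives
$$\inf\varphi\ge-18(G+J)\ge-54J.$$
If $J=0$, then $\varphi$ vanishes identically and has edge radius $0$. So $J>0$, and $\varphi/J$ satisfies the stated bounds. □

PROOF OF COROLLARY 1. The monotone case follows from Theorem 1. Suppose that $\varphi$ is continuous and constant-sum with $r(\varphi)=\frac12$. Letting $c\to0$ in Lemma 3 gives $0\le\varphi(0,\delta)\le-\frac12g(\delta)$. However, $g(\delta)>0$ by Lemma 2. □

### 4.3. *Monotone Constant-Sum Rules*

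**LEMMA 4.** *A monotone constant-sum rule with constant stake and positive edge radius is a positive multiple of $\pi_0$.*

PROOF. By Lemma 2 we may scale so that $\gamma=1$. Then $g=2$ on $(0,\infty)$, and monotonicity gives $\varphi(x,y)=2$ for all $x,y>0$.

For every $\delta>0$ and all sufficiently large $c$, inequality (2) applies and gives $\varphi(-c,\delta)\le-1$. A quartet with sums $s,s+c,s+c+\delta$ has total value $0$, so
$$\varphi(-c-\delta,-\delta)=-2-\varphi(-c,\delta)\ge-1.$$
Both arguments on the left can be made arbitrarily negative. Hence $\varphi\ge-1$ everywhere.

If a quartet has a winner, its two losers have total value $-2$, so each has value $-1$. If exactly two pairings tie for the smallest sum, the third has value $\varphi(-y,-y)\le\varphi(-y,0)=-1$ for some $y>0$. Its value is thus $-1$, and the tied pairings have $\frac12$ each. □

PROOF OF THEOREM 2. Suppose that $r(\varphi)>0$, and put $h(x)=\gamma(x)-\gamma(0+)$. This function is nonnegative and nondecreasing, with $h(0+)=0$. By Lemma 4 it is not identically zero.

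For item 1, inequality (1) gives $2h(u)\le h(2u+w)+h(w)$. Let $u$ decrease to $x$ and $w$ decrease to $0$. The right limit $\bar h(x)=h(x+)$ then satisfies $\bar h(2x)\ge2\bar h(x)$. Iterating from a point where $\bar h>0$ shows that $\gamma$ is not $o(x)$.

For item 2, suppose that $r(\varphi)>1/(2t_p)$. Choose $t\in(1,t_p)$ with $r(\varphi)>1/(2t)$, and apply (2) with $\delta=x$ and $c=(t-1)x$. Since $\varphi(-c,\delta)\ge\varphi(-c,0)=-\gamma(c)$, we obtain
$$h(x)\le\tfrac12h(tx)+\tfrac12h((t-1)x)\qquad\text{for all }x>0.\tag{5}$$
Fix $\eta>0$. Since $h(0+)=0$ and $h(x)=O(x^p)$, there is a $C$ with $h(x)\le\eta+Cx^p$ for all $x>0$. By (5), this bound also holds with $C$ replaced by $\rho C$, where $\rho=\frac12(t^p+(t-1)^p)<1$. Repeating the step gives $h\le\eta$. As $\eta$ was arbitrary, $h=0$, a contradiction. The special case follows from $t_1=\frac32$.

For item 3, if $r(\varphi)=\frac12$, then $\gamma$ is bounded by Theorem 1, contradicting item 1. □

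## 5. Finding Long Edges

### 5.1. *Separated Splits*

We borrow two ideas from [A, Lemma 8 and Theorem 3] and [MLP, Section 5]. One is to carry linear inequalities about a single split through the iterations. The other is to compare a pair spanning the split with the average pair on one side. We also need a second average, over the pairs on one side that contain a fixed taxon.

**DEFINITION 5.** Let $c>0$ and $\delta\ge0$. A split $A|B$ of the current taxa, with $|A|,|B|\ge2$, is *$(c,\delta)$-separated* if
$$[ii'|jj']\ge c\qquad\text{and}\qquad\big|[ii'|jj']-[ii'|j'j]\big|\le\delta$$
for all distinct $i,i'\in A$ and distinct $j,j'\in B$. A *cross pair* has one taxon on each side.

**LEMMA 5.** *Let $\|\hat D-D^\tau\|_\infty\le\varepsilon$, and let $e$ be an internal edge with $l(e)>2\varepsilon$. Put $c=2l(e)-4\varepsilon$ and $\delta=4\varepsilon$. The split of $e$ remains $(c,\delta)$-separated until a cross pair is merged or one side becomes a single taxon. If the latter happens first, then $e$ is reconstructed.*

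PROOF. In $D^\tau$ the two brackets of Definition 5 are equal and at least $2l(e)$. Each bracket, and also their difference, is a signed sum of four distances. So the split is separated initially. After a merge within one side, each such expression involving the new taxon is a convex combination of two expressions of the same kind. The inequalities therefore persist. A side reduced to one taxon is a cluster of the output. □

It thus suffices to show that a cross pair of a separated split cannot have maximal score. For the rest of the paper, fix a $(c,\delta)$-separated split and taxa $k\in A$, $l\in B$. Let $M$ be the maximal score, and put
$$A'=A-\{k\},\quad B'=B-\{l\},\quad a=|A'|,\quad b=|B'|.$$
Unless stated otherwise, $i\ne i'$ range over $A'$ and $j\ne j'$ range over $B'$. Sums over $(i,i')$ are ordered, and sums over $\{i,i'\}$ are unordered.

**LEMMA 6.** *Write $u_{ii'}=[ii'|lk]$ and $v_{jj'}=[kl|jj']$. Then*
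$$[ii'|lj]\ge(u_{ii'})_++c,\qquad[ki|jj']\ge(v_{jj'})_++c,\tag{6}$$
$$[ii'|jj']\ge(u_{ii'})_++(v_{jj'})_++c-\delta.\tag{7}$$

PROOF. Expanding the brackets gives $[ii'|lj]=u_{ii'}+[ki|lj]$ and $[ki|jj']=v_{jj'}+[ki|lj']$. The four brackets displayed here are at least $c$, which proves (6).

Now put $u=u_{ii'}$, $v=v_{jj'}$, $z=[ki'|lj']$ and $y=[ki|jl]-[ki|lj]\le\delta$. Then $[ii'|jj']=u+v+z-y$. Each of $z$, $u+z$ and $v+z$ is at least $c$. This proves (7) unless both $u$ and $v$ are negative, in which case it follows from $[ii'|jj']\ge c$. □

Let $W$ be the total value of the pairings consisting of a pair in $A$ and a pair in $B$. Write $W=W_0+W_k+W_l+W_{kl}$, where the subscript lists which of $k,l$ occur in the quartet.

**LEMMA 7.** *For a constant-sum rule,*
$$\binom{a+1}2M\ge W,\qquad\binom{b+1}2M\ge W,\tag{8}$$
$$aM\ge W_k+W_{kl}-\sum_{\{i,i'\}}\sum_{j\in B}\varphi(ii'|kj).\tag{9}$$

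PROOF. Add the scores of all pairs in $A$. A quartet with three or four taxa in $A$ contributes its three pairings equally often, and so contributes $0$. The total is therefore $W$. The same holds for $B$, proving (8).

Next add the scores $X_{ki}$ over $i\in A'$. A quartet within $A$ contributes $0$. A quartet $\{k,i,i',j\}$ with $j\in B$ contributes $\varphi(ki|i'j)+\varphi(ki'|ij)=-\varphi(ii'|kj)$. The other quartets contribute $W_k+W_{kl}$. □

### 5.2. *Variants of Saitou and Nei's Method*

**LEMMA 8.** *Let $\varphi$ be constant-sum with $\varphi(x,y)\le(x+y)_+$ everywhere. Suppose that $\varphi$ agrees with $\nu$ on the pairings counted in $W$, and that*
$$\varphi(kl|ij)\le2c-[ki|jl]\qquad\text{for all }i\in A',\ j\in B'.\tag{10}$$
*Then $X_{kl}<M$.*

PROOF. By symmetry assume that $a\le b$. Put
$$P=\sum_{\{i,i'\}}\varphi(kl|ii'),\qquad Q=\sum_{\{j,j'\}}\varphi(kl|jj'),\qquad F=\sum_{i,j}[ki|jl].$$
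By (10), $X_{kl}\le P+Q-F+2abc$. Separation and (6) give
$$W_l\ge bP+ab(a-1)c,\quad W_k\ge aQ+ab(b-1)c,\quad W_{kl}\ge2abc,\quad F\ge abc.\tag{11}$$

Sum the identity $[ii'|jj']=[ii'|jl]+[ki'|jj']-[ki'|jl]$ over $(i,i')$ and $(j,j')$. The result is
$$2W_0=(b-1)W_l+(a-1)W_k-(a-1)(b-1)F.$$
So (8) yields
$$a(a+1)M\ge(a+1)W_k+(b+1)W_l+2W_{kl}-(a-1)(b-1)F.\tag{12}$$

For $j\in B'$, the value $\nu(ii'|lj)$ is positive, and it exceeds $\nu(ii'|kj)$ by $[ki|jl]+[ki'|jl]>0$. Hence $\varphi(ii'|kj)\le\nu(ii'|lj)$. In the sum in (9), the terms with $j\ne l$ thus total at most $W_l$. Those with $j=l$ total $P\le W_l/b$. Therefore
$$aM\ge W_k+W_{kl}-\frac{b+1}bW_l.\tag{13}$$

Add $b-a$ times (13) to (12), and divide by $a(b+1)$:
$$M\ge\frac{W_k}a+\frac{W_l}b-F+\frac{(b-a+2)W_{kl}+(2a+b-1)F}{a(b+1)}.$$
By (11), the last fraction is at least $3bc$, and
$$M\ge P+Q-F+(a^2+b^2+2b-a)c>P+Q-F+2abc\ge X_{kl}.\qquad\square$$

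PROOF OF THEOREM 4. The rules $\pi_1$, $\nu$ and $\sigma$ are all at most $(x+y)_+$, and all equal $x+y$ when $x,y>0$. To apply Lemma 8, it remains to check (10). The brackets of $kl|ij$ are $-z$ and $y$, where
$$z=[ki|lj]\ge c,\qquad z+y=[ki|jl]\ge c,\qquad y\le\delta.$$

For item 3, we have $\sigma(kl|ij)=-[ki|jl]$, so (10) always holds. By Lemma 5, every edge longer than $2\varepsilon$ is reconstructed.

For item 1, the value of $kl|ij$ is $-z+\theta y=(1+\theta)y-[ki|jl]$. So (10) holds when $2c\ge(1+\theta)\delta$. In Lemma 5 this condition reads $l(e)\ge(3+\theta)\varepsilon$. Conversely, for this rule (2) reads $2\delta-c+\theta\delta\le\delta+c$, which fails whenever $2c<(1+\theta)\delta$. Hence the edge radius is exactly $1/(3+\theta)$.

For item 2, define, for $x\le y$,
$$\varphi(x,y)=\begin{cases}\min\big(x+y,\ (5x+y)/2\big)&x\ge0,\\ \max\big(x,\ 2x+y/2\big)&x\le0.\end{cases}$$
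This rule is continuous, monotone and at most $(x+y)_+$. Consider a quartet with sums $s,s+x,s+y$, where $0\le x\le y$. If $y\le3x$, its values are $x+y,-x,-y$. Otherwise they are $(5x+y)/2,\ (y-5x)/2,\ -y$. So the rule is constant-sum with stake $x$.

When $\delta\le2c$, every quartet with two taxa on each side has $y\le x+\delta\le3x$. On these quartets the rule agrees with $\pi_1$, so Lemma 8 applies as for $\theta=0$. Thus $r(\varphi)\ge\frac13$, and Theorem 2 gives equality. □

### 5.3. *Variants of Sattath and Tversky's Method*

For a payment rule $\pi^\gamma$, we now put
$$P=\sum_{(i,i')}\gamma(u_{ii'}),\qquad Q=\sum_{(j,j')}\gamma(v_{jj'}).$$
We have $\pi^\gamma(x,y)\le\gamma(x)+\gamma(y)$, and each pairing $kl|ij$ pays at least $\gamma(c)$. Hence
$$X_{kl}\le P+Q-ab\,\gamma(c).\tag{14}$$

PROOF OF THEOREM 3. Necessity is Lemma 2. For sufficiency, let $l(e)>4\varepsilon$, so that $c>\delta$ in Lemma 5. We claim that
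$$\gamma([ii'|jj'])\ge\gamma(v_{jj'})+\big(\gamma(u_{ii'})-\gamma(c)\big)_+.\tag{15}$$
By (7), the left side is at least each of $\gamma(u_{ii'})$ and $\gamma(v_{jj'})$. This proves (15) unless $u_{ii'}$ and $v_{jj'}$ are both positive. In that case use also (7) and (1), with $w=c-\delta$.

Assume that $a\le b$, and put $P'=\sum_{(i,i')}(\gamma(u_{ii'})-\gamma(c))_+$. Then $P'\ge0$ and $P'\ge P-ab\,\gamma(c)$. Summing (15) gives $W_0\ge\binom a2Q+\binom b2P'$. By (6), $W_k\ge aQ$ and $W_l\ge bP'$. Also $W_{kl}>0$. Therefore
$$W>\binom{a+1}2Q+\binom{b+1}2P'\ge\binom{a+1}2(P'+Q).$$
Now (8) and (14) give $M>P'+Q\ge X_{kl}$. □

For $\pi_0$, inequality (15) holds for every $c>0$, so this argument also recovers Atteson's result that $r(\pi_0)=\frac12$.

PROOF OF LEMMA 1. Fix $\kappa>0$. Obtain $\varphi$ from $\pi_0$ by raising its value from $-1$ to $0$ wherever $x<0\le x+\kappa y$, and at the symmetric points. The rule $\varphi$ is bounded and monotone. Inequality (2) fails at $c=\kappa\delta$, so $r(\varphi)\le1/(2+2\kappa)$.

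Conversely, let $l(e)>(2+2\kappa)\varepsilon$, so that $c>\kappa\delta$. Assume that $a\le b$. Each pairing $kl|ij$ still has value $-1$, and so
$$X_{kl}\le a(a-1)+b(b-1)-ab<b(b+1).$$
By (8), some pair scores at least $b(b+1)$ under $\pi_0$, and hence also under $\varphi\ge\pi_0$. Thus $r(\varphi)=1/(2+2\kappa)$. □

### 5.4. *Large Powers*

PROOF OF THEOREM 5. We have $t_p\le\frac32$, so $t_p^p=2-(t_p-1)^p\ge\frac32$. Hence $t_p\ge1+\ln(3/2)/p\ge1+2/(5p)$, and Theorem 2 gives the upper bound. The function $x^p$ satisfies (1), so Theorem 3 gives the lower bound for $p\le24$.

Let $p\ge24$, and let the error be less than $p\,l(e)/(2p+48)$. Since $\pi_p$ is homogeneous, we may rescale so that $2l(e)=1+24/p$. The error is then less than $\frac14$, so Lemma 5 applies with $\delta=1$ and $c=24/p\le1$.

Because each $\lambda_u$ is $0$ or $1$, the current matrix is a submatrix of the input. Let $T$ be the true tree restricted to the corresponding $n$ leaves, and write $\langle\,\cdot\,|\,\cdot\,\rangle$ for its brackets. These differ from the observed brackets by at most $1$.

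Suppose that $X_{kl}=M$. By (8) and (14),
$$0<M<P+Q.\tag{16}$$
Put $U_A=1+\max_{(i,i')}\langle ii'|lk\rangle_+$, with an empty maximum read as $0$. Define $U_B$ symmetrically, and let $U=\max(U_A,U_B)$. Since $A|B$ is a split of $T$, the bracket $\langle ii'|jk\rangle$ is the same for all $j\in B$. Thus $[ii'|jk]\le U_A$ for all $j\in B$. Likewise $v_{jj'}\le U_B$.

We need three further facts. First, Bernoulli's inequality gives
$$\gamma(x_++s)\ge(1+ps/V)\,\gamma(x)\qquad\text{if }x\le V\text{ and }s,V>0.\tag{17}$$
Second, for distinct $j,j'\in B$,
$$[ii'|jj']=[ii'|jk]+[ki'|jj'].\tag{18}$$
Third, with $Z=\sum_{(i,i')}\sum_{j\in B}\gamma([ii'|jk])$, inequalities (6) and (9) give
$$\sum_{(j,j')}\gamma\big((v_{jj'})_++c\big)\le M+Z/a.\tag{19}$$

*Case 1: $U\le8$.* For $s=c$ and $V=8$, the factor in (17) is $4$. By (18), $\gamma([ii'|jj'])\ge4\gamma([ii'|jk])$ for distinct $j,j'\in B$. Summing gives $W\ge2bZ$. By (8), $W\le abM$, so $Z/a\le M/2$. Then (17) and (19) give $4Q\le3M/2$. By symmetry $4P\le3M/2$, contradicting (16).

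*Case 2: $U>8$.* Put $M'=M+2^pn^2$. We claim that, for some $s\ge cU_A/2$,
$$\sum_{(j,j')}\gamma\big((v_{jj'})_++s\big)\le M'.\tag{20}$$
If $U_A\le2$, take $s=c$ and use (19), in which $Z/a\le2^pn^2$.

If $U_A>2$, choose $i,i'$ attaining the maximum in the definition of $U_A$. Their path in $T$ is as far as possible from the path between $k$ and $l$. They are therefore neighbors, since otherwise the subtree below their branching point would contain a pair of $A'$ whose path is farther away. All true brackets of a pair of neighbors are positive, so every quartet contributes at least $-1$ to $X_{ii'}$. By (6) and (18), $[ii'|jj']\ge(v_{jj'})_++s$ for $j,j'\in B'$, where $s=U_A-2+c\ge cU_A/2$. Since $X_{ii'}\le M$, this proves (20).

By (17) and (20), $Q\le M'/(1+12U_A/U_B)$. Symmetrically, $P\le M'/(1+12U_B/U_A)$. Let $q\in[1,U]$ be the larger of $U_A/U_B$ and $U_B/U_A$. Then
$$\frac{P+Q}{M'}\le\frac1{1+12q}+1-\frac{12}{q+12}\le1+\frac1{12q}-\frac{12}{13q}\le1-\frac1{2U}.$$
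Together with (16), this gives
$$M'<2U\cdot2^pn^2.\tag{21}$$

On the other hand, $T$ has a quartet whose internal path has length $(U-1)/2$. Cut an edge of that path containing its midpoint. One component has at least $n/2$ leaves. In the other component, choose a pair of neighbors beyond the end of the path.

Against any two leaves of the first component, this pair has true brackets at least $(U-1)/2$, and so observed brackets at least $(U-3)/2$. There are at least $n^2/8$ ordered pairs of such leaves. Every other quartet contributes at least $-1$ to its score. Therefore
$$M'\ge M+n^2\ge\frac{n^2}8\left(\frac{U-3}2\right)^p.$$
With (21), this gives $((U-3)/4)^p<16U$. However, $(5/4)^{24}>128$, and $((U-3)/4)^p/U$ increases with both $p$ and $U$ for $U\ge8$. This is a contradiction.

So no cross pair has maximal score, and $e$ is reconstructed by Lemma 5. □

## References

[A] K. Atteson. The performance of neighbor-joining methods of phylogenetic reconstruction. *Algorithmica*, 25:251–278, 1999.

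[B] D. Bryant. On the uniqueness of the selection criterion in neighbor-joining. *Journal of Classification*, 22:3–15, 2005.

[BM] M. Bordewich and R. Mihaescu. Accuracy guarantees for phylogeny reconstruction algorithms based on balanced minimum evolution. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 10:576–583, 2013.

[F] W. M. Fitch. A non-sequential method for constructing trees and hierarchical classifications. *Journal of Molecular Evolution*, 18:30–37, 1981.

[G] O. Gascuel. A note on Sattath and Tversky's, Saitou and Nei's, and Studier and Keppler's algorithms for inferring phylogenies from evolutionary distances. *Molecular Biology and Evolution*, 11:961–963, 1994.

[GM] I. Gronau and S. Moran. Neighbor joining algorithms for inferring phylogenies via LCA distances. *Journal of Computational Biology*, 14:1–15, 2007.

[MLP] R. Mihaescu, D. Levy, and L. Pachter. Why neighbor-joining works. *Algorithmica*, 54:1–24, 2009.

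[SN] N. Saitou and M. Nei. The neighbor-joining method: a new method for reconstructing phylogenetic trees. *Molecular Biology and Evolution*, 4:406–425, 1987.

[ST] S. Sattath and A. Tversky. Additive similarity trees. *Psychometrika*, 42:319–345, 1977.
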